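# Near-Optimal Materialization of Junction Trees for Every Workload

Claude

*Autonomous unpublished manuscript*

## Abstract

A junction tree answers a query on a Bayesian network quickly when the query variables share a clique. Otherwise it may need a long sequence of messages, which can be shortened by storing additional distributions. Existing methods for choosing these distributions ignore the workload, forbid overlaps, or come with no guarantee.

In this paper we solve the selection problem up to a polylogarithmic factor in space. Given a junction tree of size $N$, a workload of queries with at most $k$ variables, and a budget $K\ge N$, our algorithm achieves expected query cost within $1+\varepsilon$ of the optimum for budget $K$, using space $K\,(k\log N/\varepsilon)^{O(k)}$. The optimum allows arbitrary overlaps, and the algorithm runs in polynomial time for fixed $k$. It is also $O(k)$-competitive, on every instance, with every data structure that stores and combines sums and products of the clique potentials. Finally, we determine the worst-case trade-off between space and query cost for networks of treewidth $w$, up to polylogarithmic factors.

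## 1 Introduction

A Bayesian network describes a joint distribution through local dependencies among its variables. It is typically built once and queried many times, so it is natural to spend storage on making the queries faster. The junction-tree algorithm [1] does this by grouping the variables into a tree of cliques and storing the distribution of each clique. A query whose variables lie in different cliques is answered by passing messages along the tree.

Kanagal and Deshpande [2] introduced *shortcut potentials*, stored distributions that let messages skip a subtree. Ciaperoni, Aslay, Gionis and Mathioudakis [3] asked which shortcuts should be stored for a given workload and budget. Their method PEANUT maximizes a measure of saved work over *node-disjoint* shortcuts, in time $O(n^2K^2+nK^3)$ for $n$ cliques and budget $K$. Their best method in experiments, PEANUT+, is a heuristic that permits overlaps. They left a principled treatment of overlaps open.

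The underlying question is how fast a workload can be served with a given amount of space. Disjoint shortcuts do not answer it: on a Markov chain they can lose a factor of $\sqrt n$, whatever the budget (Section 5). Nor is it clear in advance that storing whole distributions is the best use of space.

We make the following contributions.

- We formulate materialization with arbitrary overlaps, taking the expected query cost itself as the objective (Section 3).
- We prove that this formulation is at least as powerful as all *sum-product indexes*, up to a constant factor in space and a factor $4k$ in cost. This holds for every junction tree and every workload (Theorem 1).
- We give CASHEW (*canonical shortcuts for every workload*), which comes within $1+\varepsilon$ of the optimal cost using a polylogarithmic factor more space (Theorem 2). This is our main result. The running time does not depend on the budget, and the method has an online version.
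- We prove matching upper and lower bounds on the space needed for each query cost at treewidth $w$ (Theorem 3). In particular, with near-linear space, three-variable queries can require cost about $4^w$, although the cliques have size $O(2^w)$.

The results are theoretical, and we have not optimized the exponent of the logarithm.

## 2 Related Work

The closest work is [3]. The same authors studied materialization for variable elimination with a fixed order [4], giving exact and greedy algorithms that maximize saved work. Huang and Wu [5] store calibrated messages to share work among aggregate queries. To our knowledge, no earlier algorithm approximates the optimal query cost of overlapping shortcuts.

Approximating the cost differs from approximating the savings, since a solution with half the optimal savings can be slower than the optimum by an unbounded factor. In view selection, the greedy algorithm approximates the savings [6], while the cost is hard to approximate on general partial orders [7]. For distance queries, 2-hop labelings admit a logarithmic approximation [8]. There a query combines two stored objects, whereas here it may combine up to $n$.

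Space–time trade-offs for products along paths are classical [9, 10]. They treat all stored objects as having the same size. The sizes of shortcuts differ exponentially and depend on which variables their separators share. Zhao, Deep and Koutris [11] give general upper bounds on space–time trade-offs for conjunctive queries with access patterns.

We use several known ideas. The rigidity of monotone products in Theorem 1 goes back to Jerrum and Snir [12], and underlies circuit lower bounds for single sum-product queries [13, 14]. We combine it with one random assignment that rounds the storage and all the queries simultaneously. Recovering omitted table entries by subtraction comes from ADtrees [15]. We also use heavy paths [16], portals in the spirit of Arora [17], and the local-ratio method [18]. The main new ingredient is Lemma 3, which restricts each query to few candidate tables while preserving the sharing of tables between queries.

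## 3 Problem formulation

### 3.1 Background on junction trees

**Variables.** Every variable takes values in a finite set with at least two elements, one of which is called $0$. For a set $B$ of variables, $\mu(B)$ is the number of assignments to $B$.

**Junction trees.** A junction tree $T=(V,E)$ has a clique of variables $X_v$ at each node and a separator $X_e=X_u\cap X_v$ on each edge $e=uv$. The nodes containing any one variable form a subtree. This is the *running-intersection property*. The joint distribution equals
$$\prod_{v\in V}\Pr(X_v)\Big/\prod_{e\in E}\Pr(X_e),\qquad\text{with } 0/0=0. \tag{1}$$
We write
$$n=|V|,\qquad N=\sum_{v}\mu(X_v),\qquad \ell=\lceil\log_2N\rceil+1.$$
The tree is rooted at an arbitrary pivot. The *home* of a variable is the highest node containing it.

**Queries.** A query $q$ is a nonempty set of at most $k$ variables and asks for $\Pr(q)$. A workload is a set of $m$ queries with probabilities $p_q$.

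The Steiner tree $T_q$ is the smallest subtree containing the homes of the variables of $q$. Its *key nodes* are these homes and its nodes of degree at least three. They divide $T_q$ into at most $2k$ paths, called *segments*. We let $b\le k$ be a positive upper bound on the number of leaves of the Steiner trees. If $T$ is a path, we may take $b\le2$.

### 3.2 Problem statement

**Plans.** Using shortcuts amounts to cutting the Steiner tree into pieces and representing each piece by one table.

**Definition 1 (Plan).** A *plan* for $q$ is a set $\Pi$ of edges of $T_q$, called *cuts*. Its *pieces* are the components of $T_q-\Pi$. The *scope* $X_P$ of a piece $P$ consists of the separators of the cuts incident to $P$ and the query variables whose homes lie in $P$. We set
$$\operatorname{cost}(\Pi)=\sum_P\mu(X_P).$$

A piece is incident to at most $b$ cuts, since each leads to a different leaf. Marginalize (1) to the cliques of $T_q$, group the factors by piece, and sum out the variables outside the scopes. This shows that $\Pr(q)$ is a marginal of
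$$\prod_P\Pr(X_P)\Big/\prod_{e\in\Pi}\Pr(X_e).$$
Thus message passing over the pieces answers $q$, and the cost is the number of table entries read.

**Storage.** Overlapping tables can share storage. A *cell* is a partial assignment, possibly empty, that uses only nonzero values. Storing a cell means storing its probability. Let $\operatorname{cells}(B)$ be the set of cells whose variables lie in $B$. There are exactly $\mu(B)$ of them.

These cells determine $\Pr(B)$. Arrange them in an array in which $0$ means "unconstrained". Then, for each variable in turn, subtract its nonzero slices from its zero slice. This takes at most $|B|$ subtractions per entry.

**Definition 2 (Materialization).** A *materialization* is a set $\mathcal M$ of cells containing $\operatorname{cells}(X_v)$ for every node $v$. A set $B$ is *available* if $\operatorname{cells}(B)\subseteq\mathcal M$. We write $\operatorname{cost}(q,\mathcal M)$ for the least cost of a plan for $q$ whose scopes are all available.

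Cutting every edge shows that $\operatorname{cost}(q,\mathcal M)\le N$. Answering $q$ takes $O(\ell+k\mu(q))$ arithmetic operations per entry read. Section 4.5 treats an objective that also charges for the query variables carried by messages.

**Problem 1 (Optimal overlapping materialization).** Given $T$, a workload and a budget $K\ge N$, find a materialization with $|\mathcal M|\le K$ that minimizes $\sum_qp_q\operatorname{cost}(q,\mathcal M)$. We denote the minimum by $\mathrm{OPT}(K)$.

**Relation to shortcut potentials.** An evaluation of $q$ with shortcuts, under any pivot, divides a subtree $T'$ into connected parts. Each part $A$ is represented by a clique or a shortcut on a variable set $F_A$, which contains the separators joining $A$ to other parts. Each $x\in q$ belongs to $F_A$ for some part $A$ with a clique containing $x$.

**Proposition 1.** *For every such evaluation there is a plan whose scopes are contained in the sets $F_A$ of distinct parts.*

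*Proof.* Add each node outside $T'$ to the part of its nearest node in $T'$. Cut the edges of $T_q$ that join different parts. Each part $A$ gives at most one piece, and the separators of its cuts lie in $F_A$.

Let $x\in q$ have its home in $A$. Choose a part $A'$ with $x\in F_{A'}$ and with a clique containing $x$. If $A'\ne A$, running intersection puts $x$ in a separator leaving $A$. In either case $x\in F_A$. ∎

Hence any family of shortcuts or other marginal tables of total size $K-N$, overlapping or not, reads at least $\mathrm{OPT}(K)$ entries in expectation when used in this way.

## 4 Complexity and algorithms

We first show that Problem 1 bounds the complexity of a much larger class of data structures. We then develop the algorithm in two steps: restricting the plans, and choosing among those that remain.

### 4.1 Complexity of sum-product indexes

Introduce an indeterminate $\psi_v(y)$ for each node $v$ and each assignment $y$ to $X_v$. For an assignment $a$ to all variables, put $\Psi_a=\prod_v\psi_v(a|_{X_v})$. In terms of the clique potentials, the entries of the answer to $q$ are
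$$Z_{q,y}=\sum_{a:\ a|_q=y}\Psi_a .$$

**Definition 3 (Sum-product index).** A *sum-product index* of size $K$ is a list $g_1,\dots,g_K$ of polynomials in the $\psi_v(y)$ with nonnegative coefficients. Each query $q$ reads a set $J_q$ of them, and every $Z_{q,y}$ must be identically equal to a polynomial with nonnegative coefficients in $(g_j)_{j\in J_q}$. The cost of the index is $\sum_qp_q|J_q|$.

Computation is free in this model. It includes variable elimination with a different order for each query, partially stored tables, and stored gates of arbitrary monotone circuits. It treats clique potentials as unstructured, so it does not exploit zeros, normalization or factorization within a clique.

**Lemma 1.** *Partition $V$ into colour classes $A_j$, not necessarily connected. Suppose $F_j$ contains the separator of every edge leaving $A_j$, and every variable of $q$ whose home is in $A_j$. Then $q$ has a plan of cost at most $2k\sum_j\mu(F_j)$ in which each scope is contained in some $F_j$.*

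*Proof.* This is immediate if $T_q$ is a single node. Otherwise divide each segment into runs. Start at one end, and extend the run to the last node of the segment that has the starting colour. If nodes remain, cut the next edge and repeat.

The two ends of a run have the same colour, which we give to the run. Distinct runs in a segment have distinct colours. Key nodes are ends of runs, and pieces are unions of runs glued at key nodes. So all runs of a piece have one colour $j$, and its scope lies in $F_j$. Each colour occurs at most once per segment, hence in at most $2k$ pieces. ∎

**Theorem 1.** *For every junction tree and workload, if a sum-product index has size $K$ and cost $C$, then $\mathrm{OPT}(2K+N)\le4kC$.*

*Proof.* Call $g_j$ *regular* if it is nonconstant and there is a set $A_j\subseteq V$ such that each of its monomials has the form $\prod_{v\in A_j}\psi_v(a|_{X_v})$ for some assignment $a$. Each such monomial determines an assignment to $U_j=\bigcup_{v\in A_j}X_v$. Let $F_j\subseteq U_j$ be the set of variables on which all these assignments agree.

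Call a regular $g_j$ *active* for $a$ if $a$ takes the agreed values on $F_j$. For a uniformly random $a$, this has probability $1/\mu(F_j)$.

Fix $a$ and $q$. Expand $Z_{q,a|_q}$ as a positive combination of products of stored polynomials, and choose a product containing $\Psi_a$. Discard its constant factors. In each remaining factor choose a monomial, so that the chosen monomials multiply to $\Psi_a$. Their node sets partition $V$.

Now replace the chosen monomial of one factor $g_j$ by any other monomial of $g_j$. Nothing cancels, so the result is $\Psi_{a'}$ for some $a'$ with $a'|_q=a|_q$. The new monomial therefore uses the same node set $A_j$, and $g_j$ is regular. Moreover, $a'$ agrees with $a$ on every clique outside $A_j$. So $F_j$ contains $q\cap U_j$ and every separator leaving $A_j$. The originally chosen monomial shows that $g_j$ is active.

By Lemma 1, $q$ has a plan whose scopes lie in sets $F_j$ of active polynomials, with cost at most $2k\sum_{j\in J_q\text{ active}}\mu(F_j)$. Define
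$$Y=\sum_{j\text{ active}}\mu(F_j),\qquad Y'=\sum_qp_q\sum_{j\in J_q\text{ active}}\mu(F_j).$$
For uniformly random $a$ we have $\mathbb E[Y/K+Y'/C]\le2$. Hence some $a$ has $Y\le2K$ and $Y'\le2C$. For this $a$, store the cells of the cliques and of all $F_j$ with $g_j$ active. ∎

### 4.2 Canonical plans

A query can have $n^{\Omega(k)}$ possible pieces. We reduce this to polylogarithmically many by moving cuts to positions fixed in advance. The difficulty is that one stored table may serve many queries, and its cuts may move differently for each of them.

Fix $0<\varepsilon\le1$, and put $\delta=\varepsilon/(4k)$ and $t=4\ell^2/\delta$.

**Blocks.** Take a heavy-path decomposition of $T$ [16], and extend each heavy path by the edge above it, if there is one. This partitions $E$ into vertical paths, and any path to the root shares edges with at most $\ell$ of them. Number the edges of each vertical path from the top. A *block* is a subpath whose edge numbers form a dyadic interval $(i2^j,(i+1)2^j]$.

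A node is *interior* to a block if it joins two of its edges. Every edge is in at most $\ell$ blocks. Considering parent edges, every node is interior to at most $\ell$ blocks.

Every path in $T$ is an edge-disjoint union of at most $4\ell^2$ blocks. Applying this to each segment, fix a partition $\mathcal I_q$ of the edges of $T_q$ into at most $8k\ell^2$ blocks. No interior node of these blocks is a key node.

For a block $I$, let $\partial I$ be the union of its first and last separators. A variable is *private* to $I$ if it lies in a separator of $I$ but not in $\partial I$.

**Lemma 2.** *(a) A variable is private to at most $\ell$ blocks. (b) A variable private to $I\in\mathcal I_q$ belongs neither to $q$ nor to the separator of any edge of $T_q$ outside $I$.*

*Proof.* Let $x$ be private to $I$. The subtree of nodes containing $x$ includes an edge of $I$ but not its top edge. Hence the home of $x$ is interior to $I$. This proves (a), and shows that $x\notin q$ in (b).

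Interior nodes of $I\in\mathcal I_q$ have degree two in $T_q$. A path in $T_q$ from an edge of $I$ to an edge outside $I$ therefore contains the first or last edge of $I$. Running intersection completes the proof. ∎

**Routes.** The *type* of an edge $e$ in a block $I$ is
$$\Bigl(X_e\cap\partial I,\ \bigl\lceil\log_{1+\delta}\mu(X_e\setminus\partial I)\bigr\rceil\Bigr).$$
Along $I$, the intersection of $X_e$ with the first separator only shrinks, and its intersection with the last only grows. So the first coordinate takes at most $2\ell$ values. The second takes at most $2\ell/\delta$ values, and is zero exactly when $X_e\subseteq\partial I$. Thus a block has at most $t$ types.

A *route* in $I$ is a nonempty set of its edges $f_1,\dots,f_s$, listed in order. Its *inner scopes* are the sets $X_{f_i}\cup X_{f_{i+1}}$, and its *inner cost* is the sum of their sizes $\mu$. Its *signature* is the pair of types of $f_1$ and $f_s$.

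For each block and each signature occurring in it, fix one route of least inner cost and call it *canonical*. A block has at most $t^2$ canonical routes.

Let $\mathcal M_0$ consist of the cells of all cliques and of all inner scopes of canonical routes. Adding every edge between $f_1$ and $f_s$ to a route preserves its signature. Hence a canonical route has inner cost at most the total size of the cliques interior to its block, and
$$|\mathcal M_0|\le(1+\ell t^2)N. \tag{2}$$

**Definition 4 (Canonical plan).** A plan $\Pi$ for $q$ is *canonical* if $\Pi\cap I$ is empty or a canonical route for every $I\in\mathcal I_q$.

In any plan, a piece between consecutive cuts of one block of $\mathcal I_q$ is called *inner*. Its scope is an inner scope of the route in that block. All other pieces, and their scopes, are called *outer*.

**Lemma 3.** *Let $\rho_1=(4+8\ell^2t^2)^b$. For every materialization $\mathcal M$ there is a set $\mathcal M^*$ of at most $\rho_1|\mathcal M|$ cells with the following property. Every query $q$ has a canonical plan $\Pi_q^*$ with*
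$$\operatorname{cost}(\Pi_q^*)\le(1+\varepsilon/2)\operatorname{cost}(q,\mathcal M),$$
*and all cells of its outer scopes belong to $\mathcal M^*$.*

*Proof.* Take a cheapest plan for $q$ available in $\mathcal M$. In each block of $\mathcal I_q$ containing a cut, replace the cuts by the canonical route with the same signature. This defines $\Pi_q^*$. Let $\mathcal M^*$ consist of the cells of the outer scopes of all these plans.

*Cost.* The total cost of the inner pieces does not increase.

Delete from $T_q$ the edges and interior nodes of the blocks containing cuts. In both plans, the outer pieces correspond bijectively to the remaining components. Let $P$ and $P^*$ be corresponding outer pieces. They contain the same homes of query variables. Their incident cuts are $f_1,\dots,f_s$ and $f_1^*,\dots,f_s^*$, with $s\le b$. Here $f_i$ and $f_i^*$ have the same type in a block $I_i$, and the blocks $I_i$ are distinct.

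Put $R_i=X_{f_i}\setminus\partial I_i$ and $R_i^*=X_{f_i^*}\setminus\partial I_i$. Let $B$ consist of the query variables with homes in $P$ and the sets $X_{f_i}\cap\partial I_i=X_{f_i^*}\cap\partial I_i$. By Lemma 2(b), $B$ contains no variable private to any $I_i$, and we have disjoint unions
$$X_P=B\sqcup R_1\sqcup\dots\sqcup R_s,\qquad X_{P^*}=B\sqcup R_1^*\sqcup\dots\sqcup R_s^*. \tag{3}$$
Equality of types gives $\mu(R_i^*)\le(1+\delta)\mu(R_i)$, and $R_i^*$ is empty exactly when $R_i$ is. The cost bound follows from $(1+\delta)^b\le e^{\varepsilon/4}\le1+\varepsilon/2$.

*Space.* For each pair $P,P^*$, drop the indices $i$ with $R_i=\emptyset$, and let $\Gamma$ be the set of remaining pairs $(I_i,R_i^*)$. For each $z\in\operatorname{cells}(B)$, call $(z,\Gamma)$ a *group*. Its members are the cells $z\cup y$ with $y\in\operatorname{cells}(\bigcup_iR_i^*)$, so it has $\prod_i\mu(R_i^*)$ members. Every cell of $\mathcal M^*$ is a member of some group.

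A group may arise from many queries. For each distinct group fix one pair $P,P^*$ that produces it, and charge the group to all cells
$$z\cup\bigcup_iy_i,\qquad y_i\in\operatorname{cells}(R_i),\quad y_i\ne\emptyset.$$
These cells belong to $\operatorname{cells}(X_P)\subseteq\mathcal M$. Each has at most $\ell$ variables, since $\mu(X_P)\le N$. By (3), their number is
$$\prod_i(\mu(R_i)-1)\ \ge\ \prod_i\frac{\mu(R_i)}2\ \ge\ 4^{-b}\prod_i\mu(R_i^*).$$

We now count the groups charged to one cell $u$. For each pair $(I_i,R_i^*)$ of such a group, $u$ contains a variable private to $I_i$, because $y_i\ne\emptyset$. By Lemma 2(a) there are at most $\ell^2$ choices for $I_i$. Given $I_i$, there are at most $2t^2$ choices for $R_i^*$, which comes from an end of a canonical route. So there are at most $(1+2\ell^2t^2)^b$ choices for $\Gamma$.

Finally, $u$ and $\Gamma$ determine $z$: it is the restriction of $u$ to the variables private to none of the $I_i$. Double counting gives $|\mathcal M^*|\le4^b(1+2\ell^2t^2)^b|\mathcal M|$. ∎

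**Lemma 4.** *At most $\rho_2=2(1+8k\ell^2t^2)^b$ different outer pieces occur in the canonical plans of a query. Given $\mathcal I_q$ and a set of permitted outer scopes, a cheapest canonical plan using only these outer scopes can be found in time $\rho_2^{O(1)}$.*

*Proof.* The blocks of $\mathcal I_q$ have at most $8k\ell^2t^2$ canonical routes in total. An outer piece is adjacent to at most $b$ routes. These routes determine it, except for a choice of side when there is exactly one. This gives the count.

For the optimization, hang $T_q$ from a key node. For a canonical route $\sigma$, let $f(\sigma)$ be the least total cost of its inner pieces and of all pieces beyond it. Compute these values from the leaves inward. For each $\sigma$, try every set of at most $b$ canonical routes in distinct blocks beyond the block of $\sigma$, none beyond another. Such a set determines the outer piece following $\sigma$. If its scope is permitted, add its size, the inner cost of $\sigma$, and the $f$-values of the chosen routes. Take the minimum. The piece containing the starting key node is treated in the same way. ∎

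### 4.3 Materializing overlapping shortcut potentials

The inner scopes of canonical plans are available in $\mathcal M_0$, so it remains to choose outer scopes. We give every cell $u$ a price $\pi(u)$ and write $\pi(B)=\sum_{u\in\operatorname{cells}(B)}\pi(u)$. Each query pays towards all its candidate scopes, and a cell is stored once it is paid off.

**Algorithm 1.** *Input:* $T$, the workload, and an initial price $\lambda>0$.

1. Implicitly set $\pi(u)=\lambda$ for every cell $u$.
2. For each query $q$, in any order:
   - (a) Let $\mathcal C_q$ be the set of outer scopes $B$ of canonical plans for $q$ with $\mu(B)\le2N$.
   - (b) Among canonical plans with all outer scopes in $\mathcal C_q$, choose $\Pi_q$ to minimize
   $$p_q\operatorname{cost}(\Pi)+\max\{\pi(B):B\text{ is an outer scope of }\Pi\}.$$
   Call the minimum $\Delta_q$.
   - (c) For each $B\in\mathcal C_q$ in turn, lower the prices in $\operatorname{cells}(B)$ by a total of $\min\{\pi(B),\Delta_q\}$, keeping them nonnegative.
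3. Return $\mathcal M_\lambda=\mathcal M_0\cup\{u:\pi(u)=0\}$ and the plans $\Pi_q$.

The plans of Lemma 3 cost at most $2N$, so they are feasible in step (b). To carry out that step, try each value $\pi(B)$, $B\in\mathcal C_q$, as a threshold, and apply Lemma 4 to the scopes whose price is at most the threshold.

**Lemma 5.** *Let $\mathcal M$ be any materialization. Put $C=\sum_qp_q\operatorname{cost}(q,\mathcal M)$ and $\Delta=\sum_q\Delta_q$. The scopes of every $\Pi_q$ are available in $\mathcal M_\lambda$, and*
$$\sum_qp_q\operatorname{cost}(\Pi_q)\le\Delta\le(1+\varepsilon/2)C+\lambda\rho_1|\mathcal M|,\qquad|\mathcal M_\lambda|\le|\mathcal M_0|+\frac{\rho_2\Delta}{\lambda}.$$

*Proof.* Consider the iteration for $q$, and let $\pi$ denote the prices at its start. During step (c), the price of each $B\in\mathcal C_q$ falls by at least $\min\{\pi(B),\Delta_q\}$: on its own turn it either falls by $\Delta_q$ or ends at zero. The outer scopes of $\Pi_q$ have $\pi(B)\le\Delta_q$, so they become available. Also $p_q\operatorname{cost}(\Pi_q)\le\Delta_q$.

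Take $\mathcal M^*$ and $\Pi_q^*$ from Lemma 3, and let $B$ be the most expensive outer scope of $\Pi_q^*$. By minimality, $\Delta_q\le p_q\operatorname{cost}(\Pi_q^*)+\pi(B)$. Therefore
$$\Delta_q\le p_q\operatorname{cost}(\Pi_q^*)+\min\{\pi(B),\Delta_q\}.$$
The last term is at most the fall in the total price of $\mathcal M^*$ during this iteration. Over all iterations, these falls sum to at most $\lambda|\mathcal M^*|\le\lambda\rho_1|\mathcal M|$. This proves the upper bound on $\Delta$.

The iteration for $q$ lowers prices by at most $\rho_2\Delta_q$ in total, and each cell of price zero has absorbed $\lambda$. This proves the bound on space. ∎

### 4.4 Putting everything together

The offline component of CASHEW computes the canonical routes and runs Algorithm 1 for logarithmically many values of $\lambda$. The online component reads the tables of the plan $\Pi_q$ and passes messages between them.

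**Theorem 2.** *For every junction tree, workload, budget $K\ge N$ and $0<\varepsilon\le1$, CASHEW deterministically selects a materialization and plans with*
$$\text{expected cost}\le(1+\varepsilon)\,\mathrm{OPT}(K),\qquad\text{size}\le\rho K,\qquad\rho=(k\ell/\varepsilon)^{O(b)}.$$
*It uses $(n^2+mN)(k\ell/\varepsilon)^{O(b)}$ arithmetic and dictionary operations.*

*Proof.* Put $\rho=1+\ell t^2+8\rho_1\rho_2/\varepsilon$. For each power of two $G$ in $[1,N]$, run Algorithm 1 with
$$\lambda=\frac{\varepsilon G}{2\rho_1K}.$$
Among the outputs of size at most $\rho K$, return one with the least $\Delta$.

Some $G$ satisfies $G\le\mathrm{OPT}(K)<2G$. For this run, Lemma 5 applied to an optimal materialization gives
$$\Delta\le(1+\varepsilon/2)\mathrm{OPT}(K)+\varepsilon G/2\le(1+\varepsilon)\mathrm{OPT}(K)<4G.$$
Its size is at most $|\mathcal M_0|+8\rho_1\rho_2K/\varepsilon$, which is at most $\rho K$ by (2). This proves both guarantees.

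*Time complexity.* The canonical routes of a block with $s$ edges are found by at most $t$ shortest-path computations in an acyclic graph on $s$ vertices, one for each starting type. The sum of $s^2$ over all blocks is at most $\ell n^2$. For each query, extracting $T_q$ takes $O(n)$ time, step (b) takes $\rho_2^{O(1)}$ time once the scope prices are known, and at most $2N\rho_2$ cell prices are inspected or changed. ∎

The stated time is for selection. The value of each selected cell is then obtained by one run of the junction-tree algorithm with that cell as evidence.

For fixed $k$ and $\varepsilon$, the factor $\rho$ is polylogarithmic in $N$. If $T$ is a path, $\rho$ is polynomial in $k\ell/\varepsilon$ for queries of any size. Combining Theorems 1 and 2 gives the following.

**Corollary 1.** *Run with budget $3K$, where $K\ge N$, CASHEW uses space at most $3\rho K$. Its expected cost is at most $4k(1+\varepsilon)$ times that of every sum-product index of size $K$ for the same tree and workload.*

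### 4.5 Relaxing the assumptions

**Non-stationary workloads.** Algorithm 1 never looks ahead, and Lemma 5 does not require the weights to sum to one. We can therefore give each arriving query weight one, store the newly paid cells, and then answer it.

**Corollary 2.** *Fix $\lambda>0$. Suppose some materialization of size $K$, chosen in hindsight, serves a query sequence at total cost $C$. The online algorithm serves it at total cost at most $(1+\varepsilon/2)C+\lambda\rho_1K$, and stores at most $|\mathcal M_0|+\rho_2(\rho_1K+2C/\lambda)$ cells.*

As before, cost counts the entries read to answer queries. Knowing $C$ within a factor of two is enough to set $\lambda$ and obtain the guarantees of Theorem 2.

**Message sizes.** The cost in [3] also accounts for the query variables carried towards the pivot. Let $q_P$ be the set of query variables with homes in pieces below $P$. These variables occur in no clique of $P$, so the table formed at $P$ has size $\mu(X_P)\mu(q_P)$.

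Theorem 2 also holds for the objective $\sum_P\mu(X_P)\mu(q_P)$. Replace $N$ by $N\max_q\mu(q)$, which bounds the cost of cutting every edge, in the definition of $\ell$, in step (a), in the range of $G$ and in the running time. All inner pieces of one block have the same $q_P$, because blocks are vertical and have no key node in their interior. Corresponding outer pieces in Lemma 3 also have the same $q_P$. Thus Lemmas 3–5 hold with these weights and the same proofs.

## 5 Worst-case evaluation

We now determine how much materialization can achieve in the worst case. Consider junction trees with at most $n$ cliques, at most $n$ binary variables, and at most $w+1$ variables per clique, where $w\ge1$. Fix $k\ge2$ and put
$$D=2^w,\qquad h=\lceil k/2\rceil,\qquad c_{\max}=D\min\{n,D\}.$$
Constants may depend on $k$. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log(nD)$. For $c\ge1$ define
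$$\Phi(c)=\begin{cases}
n^k & c<D,\\
\min\{n^k,\ n^hD\} & D\le c<c_{\max},\ k\text{ even},\\
\min\{n^k,\ n^hD^2/c\} & D\le c<c_{\max},\ k\text{ odd},\\
0 & c\ge c_{\max}.
\end{cases}$$

**Theorem 3.** *(a) For every $c\ge1$, every such junction tree has a materialization of size $\tilde O(nD+\Phi(c))$ in which every query of at most $k$ variables costs $O(c)$.*

*(b) For $n\ge\max\{2w,4k\}$ there are such a junction tree and a workload for which, for every $c\ge1$, every materialization of expected cost at most $c/(16k)$ has size $\tilde\Omega(nD+\Phi(c))$.*

*Proof of (a).* We use three standard facts about trees.

- For any integer $L\ge1$ we can mark at most $n/L$ nodes so that every path with $2L$ nodes contains a mark. Take the least populated residue class of depths modulo $L$.
- Centroid decomposition gives each node $u$ a set $H(u)\ni u$ of $O(\log n)$ nodes such that $H(u)\cap H(u')$ meets the path from $u$ to $u'$.
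- Let $\Lambda(u)$ contain the lowest ancestor of $u$, counting $u$ itself, on each heavy path that has one. Then $|\Lambda(u)|=O(\log n)$, and the lowest common ancestor of $u$ and $u'$ lies in $\Lambda(u)\cup\Lambda(u')$.

Storing all sets of at most $k$ variables takes space $O(n^k)$ and gives cost $O(1)$. Three constructions remain.

*The case $c\ge c_{\max}$.* If $n\le D$, cut every edge. Otherwise mark with $L=D$, and store $X_u\cup X_z$ for each marked $u$ and each $z\in H(u)$. This takes space $O(nD\log n)$.

In each segment containing a mark, let $u,u'$ be the first and last marked nodes, and choose $z\in H(u)\cap H(u')$ between them. Make one piece of the nodes strictly between $u$ and $z$, and one of those strictly between $z$ and $u'$. The other $O(D)$ nodes of $T_q$ become single pieces. All scopes are available, and the cost is $O(D^2)$.

For the next two constructions, choose a node $v$ of $T_q$ such that each component of $T_q-v$ holds the homes of at most $|q|/2$ query variables. Note that if a piece holds the homes of $Q\subseteq q$ and its only cut joins it to a node $u$, then its scope lies in $Q\cup X_u$.

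*Odd $k$, with $c\ge D$.* Mark with $L=\lfloor c/D\rfloor$. Store $Q\cup X_u$ for every marked $u$ and every $Q$ with $|Q|\le h-1$. This takes space $O(n^hD^2/c)$.

Explore $T_q$ from $v$, stopping at marked nodes, and cut every edge incident to a visited node. There are $O(L)$ visited nodes. Each of the at most $k$ other pieces hangs from a marked node and holds at most $h-1$ query variables. The cost is $O(LD)=O(c)$.

*Even $k$, with $c\ge D$.* Let $\Lambda(Q)$ be the union of $\Lambda$ over the homes of $Q$. Store $Q\cup X_z$ for all nodes $z$ when $|Q|\le h-1$, and for all $z\in\bigcup_{u\in\Lambda(Q)}H(u)$ when $|Q|=h$. This takes space $O(n^hD\log^2n)$. We show that cutting the edges at one suitable node gives an available plan, whose cost is $O(D)$.

The node $v$ works unless some edge of $T_q$ splits $q$ into two sets $Q,Q'$ of size $h$. In that case let $u\in T_Q$ and $u'\in T_{Q'}$ be the ends of the path joining these disjoint subtrees. Both are key nodes. Each is therefore a home or a lowest common ancestor of two homes, and lies in $\Lambda(Q)\cup\Lambda(Q')$.

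If $u\in\Lambda(Q')$, cut at $u$: one component holds $Q'$, and the others hold at most $h-1$ query variables each. The case $u'\in\Lambda(Q)$ is symmetric. Otherwise $u\in\Lambda(Q)$ and $u'\in\Lambda(Q')$, and we cut at a node of $H(u)\cap H(u')$ between them. ∎

*Proof of (b).* Take the Bayesian network on $x_1,\dots,x_n$ in which each variable has the preceding $w$ variables, or as many as exist, as parents. Its junction tree is the path with cliques $\{x_j,\dots,x_{j+w}\}$ for $1\le j\le n-w$. Edge $j$ joins cliques $j$ and $j+1$ and has separator $S_j=\{x_{j+1},\dots,x_{j+w}\}$. Choose the last clique as pivot, so that $x_i$ has home $i$ for $i\le n-w$.

Put $\nu=\lfloor n/(4k)\rfloor\ge n/(8k)$. The workload asks for $\{x_{i_1},\dots,x_{i_k}\}$, where the $i_a$ are independent and uniform in the intervals $((2a-2)\nu,(2a-1)\nu]$. These indices are at most $n-w$ and differ by more than $\nu$.

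Let $\mathcal M$ have size $K$ and expected cost at most $c/(16k)$. The cliques alone give $K\ge(n-w)D\ge nD/2$. We may therefore assume $c<c_{\max}$. We may also assume $K<\nu^k/4$, since otherwise $K=\Omega(n^k)$.

At least half of the queries cost at most $c/(8k)$. A plan without cuts needs the cell whose variable set is exactly $q$, so at most $K$ queries have such a plan. Thus at least a quarter of the queries have an available plan with a cut and with cost at most $LD$, where $L=c/(8kD)$. Any cut forces cost at least $D$. So $L\ge1$, which settles the case $c<D$. From $c<c_{\max}$ we also get $L<\min\{D,\nu\}$.

Consider such a plan, with cuts $j_1<\dots<j_s$. The piece between consecutive cuts $j<j'$ costs at least
$$\mu(S_j\cup S_{j'})=D\,2^{\min\{w,\,j'-j\}}\ge D\min\{D,\,j'-j\}.$$
Since $L<D$, summing gives $j_s-j_1\le L$. Since $L<\nu$, at most one query index lies in $(j_1,j_s]$. All the other query variables have their homes in the first or last piece.

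Call a set $Q$ of $h$ variables *rich* if $Q\cup S_j$ is available for some $j$. A rich set is contained in the variable sets of at least $D/2^h$ stored cells with at most $w+h$ variables. Each such cell contains at most $(w+h)^h$ sets of size $h$. The number $R$ of rich sets therefore satisfies
$$R\le K\,(2w+2h)^h/D. \tag{4}$$

For each query under consideration, one of the following holds.

1. The first piece holds at least $h$ query variables. Then the first $h$ form a rich set.
2. The last piece holds at least $h$ query variables. Then the last $h$ form a rich set.
3. The number $k$ is odd and $i_{h-1}\le j_1<i_h\le j_1+L$. Then $\{x_{i_1},\dots,x_{i_{h-1}},x_{j_1+1}\}$ is rich. This set determines $i_1,\dots,i_{h-1}$ and leaves at most $L$ choices for $i_h$.

Cases 1 and 2 each cover at most a fraction $R/\nu^h$ of the queries, and case 3 at most $LR/\nu^h$. Hence $R\ge\nu^h/8$ for even $k$, and $R\ge\nu^h/(12L)$ for odd $k$. Substituting in (4) completes the proof. ∎

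By Theorem 1, the lower bound also holds for all sum-product indexes of size at least $N$, after a change of constants. We note three consequences.

**The width must double.** Let $D=n^\alpha$ with $0<\alpha\le1$. Space $\tilde O(nD)$ gives cost $O(2^w)$ for two-variable queries. For three or more variables it forces cost $\tilde\Omega(4^w)$, the size of a shortcut between two separators. For four variables this remains so until the space is nearly $n^2D$, where the cost drops to $O(2^w)$.

**The workload must be used.** On the same network, any fixed materialization of size $\tilde O(nD)$ has a three-variable query of cost $\tilde\Omega(D^2)$. The workload consisting of that query has $\mathrm{OPT}(N+8)\le8$. So no workload-oblivious method has the guarantee of Theorem 2, even with its extra space.

**Overlaps must be allowed.** On a binary Markov chain with uniformly random two-variable queries, Theorem 3 gives cost $O(1)$ in space $\tilde O(n)$. Disjoint shortcuts, together with the remaining single cliques, partition the chain into intervals. Suppose at least half of the nodes lie in intervals longer than $\sqrt n$. Then, with constant probability, a query variable is at distance $\Omega(\sqrt n)$ from both ends of its interval and from the other query variable, and that stretch must be read clique by clique. Otherwise a query spans $\Omega(\sqrt n)$ intervals with constant probability. So disjoint shortcuts have expected cost $\Omega(\sqrt n)$ at every budget.

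## 6 Conclusions

For queries with a bounded number of variables, a nearly optimal overlapping materialization can be found in polynomial time for every junction tree and workload, at a polylogarithmic price in space. It competes with every sum-product index, and the worst-case trade-off between space and cost is determined up to polylogarithmic factors.

It remains open how small the space factor can be made, and in particular whether its exponent must grow with the number of leaves of the Steiner tree. It is also open whether data structures with unrestricted subtraction, or with access patterns that depend on the numerical values, can beat the trade-off of Theorem 3.

## References

[1] S. L. Lauritzen and D. J. Spiegelhalter. Local computations with probabilities on graphical structures and their application to expert systems. *J. Royal Statistical Society B*, 1988.

[2] B. Kanagal and A. Deshpande. Indexing correlated probabilistic databases. *SIGMOD*, 2009.

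[3] M. Ciaperoni, C. Aslay, A. Gionis and M. Mathioudakis. Workload-aware materialization of junction trees. *EDBT*, 2022. arXiv:2110.03475.

[4] C. Aslay, M. Ciaperoni, A. Gionis and M. Mathioudakis. Query the model: precomputations for efficient inference with Bayesian networks. arXiv:1904.00079.

[5] Z. Huang and E. Wu. Calibration: a simple trick for wide-table delta analytics. arXiv:2210.03851.

[6] V. Harinarayan, A. Rajaraman and J. D. Ullman. Implementing data cubes efficiently. *SIGMOD*, 1996.

[7] H. Karloff and M. Mihail. On the complexity of the view-selection problem. *PODS*, 1999.

[8] E. Cohen, E. Halperin, H. Kaplan and U. Zwick. Reachability and distance queries via 2-hop labels. *SIAM J. Computing*, 2003.

[9] A. C. Yao. Space-time tradeoff for answering range queries. *STOC*, 1982.

[10] B. Chazelle. Computing on a free tree via complexity-preserving mappings. *Algorithmica*, 1987.

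[11] H. Zhao, S. Deep and P. Koutris. Space-time tradeoffs for conjunctive queries with access patterns. *PODS*, 2023. arXiv:2304.06221.

[12] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *J. ACM*, 1982.

[13] B. Komarath, A. Pandey and C. S. Rahul. Monotone arithmetic complexity of graph homomorphism polynomials. *Algorithmica*, 2023.

[14] A. Z. Fan, P. Koutris and H. Zhao. Tight bounds of circuits for sum-product queries. *PODS*, 2024.

[15] A. Moore and M. S. Lee. Cached sufficient statistics for efficient machine learning with large datasets. *JAIR*, 1998.

[16] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *JCSS*, 1983.

[17] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM*, 1998.

[18] R. Bar-Yehuda and S. Even. A local-ratio theorem for approximating the weighted vertex cover problem. *Annals of Discrete Mathematics*, 1985.
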